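# Learning from Group Comparisons: A Sharp Threshold for Convex Training under Heavy-Tailed Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a team model trained with a convex loss learns to predict the winner. There are $n$ players, teams have fixed size $L$, and games are uniformly random and noiseless. Suppose that the larger total skill wins and that skills follow a Pareto law with tail index $\alpha$. We prove that a model with interactions up to order $k<L$ reaches arbitrarily small hinge or logistic risk, with coefficients bounded independently of $n$, if and only if $\alpha\ge 1/(k+2)$. Below this threshold, every sufficiently accurate model whose scores span at most $n^b$, with $b<1/\alpha$ fixed, has nearly the risk of the zero model or worse. As a result, for $1/4\le\alpha<1/3$ and $L\ge3$, a norm-constrained pairwise fit predicts better than a norm-constrained additive fit, although the players do not interact. We also show that the range needed for the worst league of order $d\le k$ is $\exp(\Theta(n^d))$, and we obtain corresponding bounds for Elo ratings with a small fixed step size.

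## 1 Introduction

Rating systems for team games usually add up the skills of the players on each side. Li, Cheng, Fujii, Hsieh and Hsieh [1] also give a weight to each pair of teammates, and they report better predictions on e-sports data. Their analysis concerns a convex loss minimized under norm constraints. For win/loss data, their error bounds contain an approximation term, the excess convex risk that remains within the constrained class.

This suggests a question. *If the players do not interact at all, can interaction terms still improve the predictions?* We remove the obvious reasons why they might. The additive model is exactly right, there is no noise, every game is equally likely, and data are unlimited. The constrained additive class even contains models that predict almost every game.

The answer is nevertheless yes. A model with bounded scores must compress the skills of the strongest players. With interactions of order $k$, it can imitate a saturating function of total skill until one team has $k+1$ stars. The resulting distortion is costly when the opponent has a star too. Games with $k+2$ players of skill about $v$ have probability about $v^{-\alpha(k+2)}$, and a convex loss charges about $v$ for them. We show that this calculation gives the exact threshold, and that no choice of interaction terms avoids it.

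Our contributions, for fixed $k<L$ and uniformly random noiseless games, are as follows.

- For Pareto skills, bounded coefficients give arbitrarily small hinge or logistic risk exactly when $\alpha\ge1/(k+2)$. Below the threshold, the exponent of $n$ in the required score range jumps from $0$ to $1/\alpha$ (Theorems 1 and 2).
- For the worst league of order $d\le k$, the required range is $\exp(\Theta(n^d))$, even for a fixed positive target risk (Theorem 3).
- Below these ranges, risk minimizers mispredict a constant fraction of games, provided that the class contains the additive models with weights in $[0,1]$. This gives the separation between additive and pairwise fits (Theorem 4 and Corollary 1).
- For team Elo with a small fixed step size, $O(n)$ games suffice when $\alpha\ge1/3$. When $\alpha<1/3$, its mistake rate is still bounded away from zero after $n^6$ games (Theorem 5).

## 2 Problem Setting

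A *team* is an $L$-subset of $[n]$. A *game* is a uniformly random ordered pair $(I,J)$ of disjoint teams. A *league* assigns outcomes $f(I,J)=-f(J,I)\in\{\pm1\}$, where $+1$ means that $I$ wins. A *score of order $k$* is a function

$$s(I)=\sum_{A\subseteq I,\ 1\le|A|\le k}\theta_A .$$

Its *range* is $\|s\|=\max_I s(I)-\min_I s(I)$, and its *margin* is $m_s(I,J)=f(I,J)(s(I)-s(J))$. A league has *order $d$* if some score of order $d$ has all margins positive.

Scores of order one are called additive. The pairwise model of [1] is $s(I)=w^Tx_I+x_I^TMx_I$, where $x_I$ is the indicator vector of $I$. It has order two and range at most $\sqrt{2L}\,\|w\|_2+2L\|M\|_*$.

The prediction error and the $\ell$-risk are

$$R(s)=P(m_s\le0),\qquad R_\ell(s)=E\,\ell(m_s).$$

A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex and differentiable at $0$ with $\ell'(0)<0$. Examples are the hinge loss $(1-z)^+$, the logistic loss $\log(1+e^{-z})$ and the squared loss $(1-z)^2$. The zero model has risk $\ell(0)>0$, and every score satisfies $R_\ell(s)\ge\ell(0)R(s)$. We write $z^\pm=\max(\pm z,0)$.

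We use two additive leagues.

- In the **Pareto league** with index $\alpha>0$, player $i$ has skill $w_i=(n/i)^{1/\alpha}$, and the larger total skill wins. Ties are broken by an arbitrarily small perturbation of the skills.
- In the **best-player league**, the team containing the lowest-numbered player in the game wins. It is generated by $w_i=2^{-i}$.

All parameters other than $n$ are fixed, and constants may depend on them.

### Related work

**Rating models.** Additive team models are developed in [3, 4], and [1] adds interactions. The analyses of Elo ratings [2] in [5, 6] concern games between single players.

**Convex surrogates.** Admissible losses are consistent when all measurable functions are available [7]. Within a linear class, they are known to fail under label noise [8] and in the agnostic setting [9], for suitably designed distributions. Our model is correctly specified, and our distribution is uniform.

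**Size of weights.** Exact representation of threshold functions can require exponentially large weights [10–13]. Long and Servedio [14] study exact and approximate representation on sparse Boolean vectors. Our obstruction is of a different kind, because bounded weights predict both leagues above to any fixed accuracy. Straszak and Vishnoi [17] show that near-optimal maximum-entropy parameters can be huge, using flat polytopes and exponentially small error. Our lower bounds hold at constant error.

**Chow parameters.** The closest positive results are the robust Chow theorems of [15, 16] for the uniform Boolean cube. By minimax duality, they give small hinge risk at an $L^2$ norm independent of the dimension, for every polynomial threshold function of fixed degree. Team games behave differently. To our knowledge, the threshold $1/(k+2)$ has not appeared before.

## 3 How Large Must the Scores Be?

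Throughout, $1\le k<L$. All proofs are in the appendix. We begin at and above the threshold.

**Theorem 1. (Bounded Coefficients Suffice).** *Consider the Pareto league with $\alpha\ge1/(k+2)$. For every $\epsilon>0$ there is $B$ such that, for all large $n$, some score of order $k$ with all $|\theta_A|\le B$ has hinge and logistic risks at most $\epsilon$. For $k=2$, it can be written with $\|w\|_2\le B\sqrt n$ and $\|M\|_*\le Bn$.*

Below the threshold, a model of moderate range cannot be both accurate and appreciably better than the zero model.

**Theorem 2. (Accuracy and Risk Conflict).** *Consider the Pareto league with $\alpha<1/(k+2)$. Let $0<b<1/\alpha$, let $\ell$ be admissible, and let $\gamma>0$. There is $\epsilon>0$ such that, for all large $n$, every score of order $k$ with $\|s\|\le n^b$ satisfies*

$$R(s)>\epsilon\qquad\text{or}\qquad R_\ell(s)\ge\ell(0)-\gamma. \tag{1}$$

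*Conversely, additive scores of range $O(n^{1/\alpha})$ reach any fixed positive hinge or logistic risk.*

Since $R_\ell\ge\ell(0)R$, statement (1) with $\gamma<\ell(0)$ bounds the risk away from zero. So the threshold is exact, and it does not depend on the team size. No rank restriction is involved in Theorem 2, which therefore also covers factorized models.

For other leagues the conflict persists at much larger ranges.

**Theorem 3. (Worst Case).** *Let $1\le d\le k$, let $\ell$ be admissible, and let $\gamma>0$. There are $\epsilon,c>0$ such that, for all large $n$, there is a league of order $d$ in which (1) holds for every score of order $k$ with $\|s\|\le\exp(cn^d)$. This league differs from the best-player league on at most a $\gamma$ fraction of games, and equals it when $d=1$.*

*Conversely, every league of order $d$ has a score of order $d$ with all margins at least $1$ and all $|\theta_A|\le\exp(Cn^d)$, where $C$ depends only on $L$.*

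## 4 Consequences for Training

A *hard case* is one of the following pairs of a league and a range $W$:

- the league of Theorem 2, with $W=n^b$;
- the league of Theorem 3 for sufficiently small $\gamma=\gamma(\ell,L)$, with $W=\exp(cn^d)$.

### 4.1 Constrained risk minimization

Generalization bounds such as those in [1] show that, given enough games, a fitted model nearly minimizes $R_\ell$ in its class. In a hard case, this forces it to make mistakes.

**Theorem 4. (Error of Risk Minimizers).** *In each hard case there is $\epsilon_0>0$ such that the following holds for all large $n$. Let $\mathcal F$ be a set of scores of order $k$ and range at most $W$ that contains every additive score with weights in $[0,1]$. Then $\inf_{\mathcal F}R_\ell\ge\epsilon_0$, and every $s\in\mathcal F$ with $R_\ell(s)\le\inf_{\mathcal F}R_\ell+\epsilon_0$ has $R(s)\ge\epsilon_0$.*

In the Pareto league, such a class does contain accurate models. The weights $\min(w_i/V,1)$ have error at most $2LV^{-\alpha}+o(1)$ for each fixed $V$. The convex loss rejects them.

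We can now answer the question in the introduction.

**Corollary 1. (Gain from Absent Interactions).** *Let $L\ge3$ and $1/4\le\alpha<1/3$, and use the hinge or logistic loss in the Pareto league. There is $\epsilon_0>0$ such that, for every $\epsilon>0$, some $B$ satisfies the following for all large $n$.*

1. *For every $\rho\in[\sqrt n,n^3]$, each additive risk minimizer under $\|w\|_2\le\rho$ has error at least $\epsilon_0$.*
2. *Each pairwise risk minimizer under $\|w\|_2\le B\sqrt n$ and $\|M\|_*\le Bn$ has error at most $\epsilon$.*

The first part is Theorem 4 with $k=1$ and $3<b<1/\alpha$. The second is Theorem 1 with $k=2$, together with $R\le R_\ell/\ell(0)$.

### 4.2 Elo ratings

The effect does not need an explicit constraint. *Order-$k$ Elo* starts from $\theta=0$ and observes independent games. After game $(I,J)$, it updates

$$\theta_A\leftarrow\theta_A+\frac{\eta\, f(I,J)}{1+e^{m_s(I,J)}}\big(\mathbf 1[A\subseteq I]-\mathbf 1[A\subseteq J]\big),\qquad 1\le|A|\le k. \tag{2}$$

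This is stochastic gradient descent on the logistic loss. For $k=1$, it is the Elo rule with team ratings formed by addition. Its *mistake rate* after $T$ games is $\frac1T\sum_{t\le T}E\,R(s_t)$, where $s_t$ is the score before game $t$.

**Theorem 5. (Number of Games for Elo).**

1. *In each hard case for the logistic loss, there are $\eta_0,C,\epsilon_0>0$ such that, for all large $n$, the mistake rate is at least $\epsilon_0$ whenever $0<\eta\le\eta_0$ and $Cn/\eta\le T\le W^2$.*
2. *For every $\epsilon>0$ and every sufficiently small fixed $\eta>0$, there is $C$ such that, for all large $n$, the mistake rate is at most $\epsilon$ in each of these cases:*
   - *$T\ge Cn^k$, in the Pareto league with $\alpha\ge1/(k+2)$;*
   - *$T\ge Cn^{2/\alpha}$, in the Pareto league with $\alpha<1/(k+2)$;*
   - *$T\ge\exp(Cn^d)$, in any league of order $d\le k$.*

The exponents in the two parts match in the hard cases. In the setting of Corollary 1, pairwise Elo becomes accurate after $O(n^2)$ games, while the correctly specified additive Elo is still inaccurate after $n^6$.

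## 5 Conclusion

Interaction terms can model cooperation, and they can also let a bounded model compress extreme skills. For Pareto skills, order $k<L$ suffices for the second purpose exactly when $\alpha\ge1/(k+2)$. So better predictions from a constrained pairwise fit do not by themselves prove that players interact.

The tails involved are very heavy, our constants are not optimized, and we make no claim about the data sets in [1]. The obstruction also belongs to the training method. An additive league without noise can be learned to fixed accuracy from $O(n)$ games by linear programming with unrestricted weights.

## 6 Appendix: Proofs

Constants $C$ and $c$ may change from line to line. They never depend on $n$ or on the score.

### 6.1 Proof of Theorem 1

The construction combines two classical devices, truncated inclusion–exclusion and a logarithmic cutoff.

**Proof (of Theorem 1).** We first let the $2L$ skills in a game be independent, with $P(w_i>v)=v^{-\alpha}$ for $v\ge1$. Write $w(I)=\sum_{i\in I}w_i$ and $\Delta=w(I)-w(J)$. Let $w_{\max}$ be the largest skill, $A^*$ the set of the $k+1$ strongest players, and $\omega$ the $(k+2)$-th largest skill. The assumption on $\alpha$ gives

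$$P(\omega>v)\le\binom{2L}{k+2}v^{-\alpha(k+2)}\le C/v\qquad(v\ge1). \tag{3}$$

*Step 1: saturation at one scale.* For $V\ge1$, put $p_i=1-e^{-w_i/V}$ and

$$s_V(I)=V\sum_{A\subseteq I,\ 1\le|A|\le k}(-1)^{|A|+1}\prod_{i\in A}p_i.$$

Without the restriction $|A|\le k$, this sum would be $\phi(I)=V(1-e^{-w(I)/V})$, which increases with $w(I)$. We claim that the margin $m_V$ of $s_V$ satisfies

$$\big|m_V-|\Delta|\big|\le Cw_{\max}^2/V,\qquad m_V\ge-C\min(\omega,V). \tag{4}$$

For the first bound, note that $|Vp_i-w_i|\le w_i^2/(2V)$, and that each term with $|A|\ge2$ has size at most $w_{\max}^2/V$.

The bound $m_V\ge-CV$ holds because $p_i\le1$. To prove $m_V\ge-C\omega$, suppose that $I$ wins. Every omitted set $A\ne A^*$ contains a player outside $A^*$, so its term has size at most $\omega$. There are three cases.

- If neither team contains $A^*$, then $m_V\ge\phi(I)-\phi(J)-C\omega\ge-C\omega$.
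- If $A^*\subseteq J$, then $w_{\max}\le w(J)\le w(I)\le L\omega$. The term of $A^*$ has size at most $L\omega$, so the same bound holds.
- If $A^*\subseteq I$, then its term has size at most $V\max_{i\in I}p_i\le\phi(I)$. Also $\phi(J)\le w(J)\le L\omega$. Hence $m_V\ge-\phi(J)-C\omega\ge-C\omega$.

This proves (4).

*Step 2: averaging over scales.* For $U\ge e$, let

$$s=\frac1{\log U}\int_1^Us_V\,\frac{dV}V,$$

and let $m$ be its margin. Its coefficients have size at most $U$. By (4), $m\to|\Delta|$ pointwise as $U\to\infty$.

Put $y=w_{\max}/\omega$. Integrate the second bound in (4) over $V\le\omega y^2$, and the first over $V>\omega y^2$. This gives

$$m\log U\ \ge\ |\Delta|\Big(\log\frac U{\omega y^2}\Big)^+-C\min(\omega,U)(1+\log y). \tag{5}$$

Condition on $A^*$ and on the skills outside it. The ratios $w_i/\omega$ for $i\in A^*$ are then independent Pareto variables, with density at most $\alpha$. So, conditionally,

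$$P(|\Delta|\le t\omega)\le2\alpha t,\qquad P(\log y>x)\le(k+1)e^{-\alpha x},\qquad E(1+\log y)^2\le C.$$

Fix $x\ge4$ and take $U\ge e^{x^2}$. Suppose first that $\omega\le Ue^{-x^2}$. By (5), $m<0$ requires $\log y>x$ or $|\Delta|\le C\omega/x$. This has conditional probability at most $C/x$. By (5) and the Cauchy–Schwarz inequality, the conditional mean of $m^-$ is at most $Cx^{-1/2}\min(\omega,U)/\log U$.

If instead $\omega>Ue^{-x^2}$, that conditional mean is at most $CU/\log U$. By (3), $E\min(\omega,U)\le C\log U$ and $U\,P(\omega>Ue^{-x^2})\le Ce^{x^2}$. Therefore

$$E\,m^-\le Cx^{-1/2}+Ce^{x^2}/\log U.$$

Letting $U\to\infty$ and then $x\to\infty$ shows that $E\,m^-\to0$.

*Step 3: the risk.* The hinge and logistic losses satisfy $\ell(z)\le z^-+\ell(z^+)$. For each $\lambda>0$, bounded convergence gives

$$\limsup_{U\to\infty}E\,\ell(\lambda m)\le E\,\ell(\lambda|\Delta|).$$

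Since $\Delta\ne0$ almost surely, we can fix $\lambda$ and then $U$ so that both risks are below $\epsilon/2$.

Now use the same formula for $\lambda s$ in the league with $n$ players. The skills in a random game converge in distribution to independent Pareto variables. The function $\ell(\lambda m)$ is bounded, and it is continuous outside the null set $\{\Delta=0\}$. So both risks are at most $\epsilon$ for large $n$.

For $k=2$, take $M=-\frac{\lambda}{2\log U}\int_1^Upp^T\,dV$, and correct for its diagonal in the individual weights. These weights remain bounded. The matrix $M$ is negative semidefinite with bounded entries, so $\|M\|_*=-\operatorname{tr}M=O(n)$. ∎

### 6.2 Proof of Theorem 2

We need three lemmas. They hold in every league and will also be used for Theorem 3.

**Lemma 1. (Cube Identity).** *Choose $k+1$ members of a team $Z$, and a different substitute outside $Z$ for each. For $S\subseteq[k+1]$, let $Z_S$ be the team obtained by making the substitutions in $S$. Every score of order $k$ satisfies $\sum_S(-1)^{|S|}s(Z_S)=0$.*

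**Proof (of Lemma 1).** A set $A$ with $|A|\le k$ avoids both players in some substitution. That substitution does not affect whether $A\subseteq Z_S$, so the terms containing $\theta_A$ cancel. ∎

Write $X\prec Y$ if $X$ and $Y$ are disjoint and $Y$ beats $X$. Fix disjoint sets $Z=\{z_1,\dots,z_L\}$ and $Z'$, with $|Z'|=L-1$. We call their members *fillers*. For distinct non-fillers $a,r,v_1,\dots,v_k$ and a set $S\subseteq[k]$, define four teams:

- $Z[a]$ replaces $z_L$ by $a$;
- $Z[v_S]$ replaces $z_h$ by $v_h$ for every $h\in S$;
- $Z[v_S,a]$ makes both kinds of replacement, which is possible because $k<L$;
- $Z'[r]=Z'\cup\{r\}$.

Put $F(a)=s(Z[a])-s(Z)$.

An *$N$-ladder from $a$ to $a'$* consists of $k$-tuples $v^1,\dots,v^N$ and, for each nonempty $S\subseteq[k]$, players $r_{S,0},\dots,r_{S,N}$ such that

$$Z\prec Z'[r_{S,0}],\qquad Z'[r_{S,i-1}]\prec X\prec Z'[r_{S,i}],\qquad Z'[r_{S,N}]\prec Z[a'] \tag{6}$$

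for all $i\in[N]$ and both $X\in\{Z[v^i_S],Z[v^i_S,a]\}$. A ladder thus specifies at most $g=2^k(4N+2)$ games. Put $\Lambda=N/2^k$.

**Lemma 2. (Ladder Inequality).** *Let $e\ge0$. If a score of order $k$ has margin at least $-e$ in every game of an $N$-ladder from $a$ to $a'$, then*

$$|F(a)|\le\Lambda^{-1}|F(a')|+2^{k+2}e.$$

**Proof (of Lemma 2).** Let $D_{i,S}=s(Z[v^i_S,a])-s(Z[v^i_S])$, so that $D_{i,\emptyset}=F(a)$. By Lemma 1, $|F(a)|\le\sum_{S\ne\emptyset}|D_{i,S}|$ for every $i$.

For nonempty $S$, both scores in $D_{i,S}$ lie between $s(Z'[r_{S,i-1}])-e$ and $s(Z'[r_{S,i}])+e$. The resulting bounds telescope:

$$\sum_{i=1}^N|D_{i,S}|\le s(Z'[r_{S,N}])-s(Z'[r_{S,0}])+2Ne\le F(a')+(2N+2)e.$$

Summing over $S$ gives $N|F(a)|\le2^k(|F(a')|+4Ne)$. ∎

We next join many ladders. The prediction error controls the first few, and the convex loss controls the rest.

**Lemma 3. (Chain of Random Ladders).** *For all $N,C_0,Q,\delta>0$ there is $\epsilon>0$ with the following property. Suppose that fillers, players $a_0,\dots,a_{j^*}$, and $N$-ladders from $a_j$ to $a_{j+1}$ for $0\le j<j^*$ are drawn at random so that:*

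- *(A) Each game of ladder $j$ has a distribution at most $C_0(\Lambda/2)^j$ times the uniform one. The teams $Z$ and $Z[a_0]$ have distributions at most $C_0$ times the uniform one.*
- *(B) With probability at least $1-\delta/3$, an independent uniform game $(I,J)$ has $Z\prec I\prec Z[a_0]$ and $Z\prec J\prec Z[a_0]$.*

*If a score of order $k$ has $R(s)\le\epsilon$ and $E\,m_s^-\le Q$, then with probability at least $1-\delta$,*

$$|s(I)-s(J)|\le F(a_0)\le\delta+\Lambda^{-j^*}|F(a_{j^*})|. \tag{7}$$

**Proof (of Lemma 3).** Let $e_j$ be the largest value of $m_s^-$ among the games of ladder $j$. By (A),

$$E\,e_j\le gC_0(\Lambda/2)^jQ,\qquad P(e_j>0)\le gC_0(\Lambda/2)^j\epsilon.$$

Iterating Lemma 2 gives

$$|F(a_0)|\le\Lambda^{-j^*}|F(a_{j^*})|+2^{k+2}\sum_{j<j^*}\Lambda^{-j}e_j.$$

Choose $j_0$ with $2^{k+3-j_0}gC_0Q\le\delta^2/3$. By Markov's inequality, the terms with $j\ge j_0$ contribute more than $\delta$ with probability at most $\delta/3$.

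Next choose $\epsilon$ so that

$$4C_0\epsilon+\sum_{j<j_0}gC_0(\Lambda/2)^j\epsilon\le\delta/3.$$

Outside an event of probability $\delta/3$, we then have $e_j=0$ for all $j<j_0$, and none of the four pairs in (B) is a mispredicted game. On the event in (B), this places $s(I)$ and $s(J)$ between $s(Z)$ and $s(Z[a_0])$. A union bound gives (7). ∎

Two observations prepare the applications.

*Reduction to small margins.* To prove (1), assume that $R(s)\le\epsilon$ and $R_\ell(s)<\ell(0)$. Convexity gives $\ell(z)\ge\ell(0)-|\ell'(0)|z$. Since $\ell\ge0$, it follows that $E\,m_s^-\le Q:=\ell(0)/|\ell'(0)|$. It is enough to show that

$$P(|m_s|>2\delta)\le\delta \tag{8}$$

for a small $\delta=\delta(\gamma,\ell)$. Indeed, (8) gives $R_\ell(s)\ge(1-\delta)(\ell(0)-2\delta|\ell'(0)|)\ge\ell(0)-\gamma$.

*Sampling from blocks.* We draw each player in the construction independently and uniformly from its own *block*, and the blocks are disjoint. A game drawn from blocks $B_1,\dots,B_{2L}$ has a distribution at most $\prod_i(n/|B_i|)$ times the uniform one, and likewise for a team. The fillers come from $2L-1$ blocks of size $\lfloor\kappa n\rfloor$ at the bottom of the ranking, where $\kappa$ is a small constant. Every game in (6) has at most $k+2$ non-fillers.

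**Proof (of Theorem 2).** Fix $b'\in(b,1/\alpha)$. Put $K=32kN$ and $\xi=1/(16k^2)$. Since $\alpha(k+2)<1$ and $\alpha b'<1$, we can choose $N$ so large that

$$\Lambda\ge2K^{\alpha(k+2)},\qquad\Lambda\ge K^{\alpha b'}. \tag{9}$$

Choose $\kappa$ so small that all filler skills are at most $2$ and $4L^2\kappa\le\delta/6$. Choose $u_0\ge32L$ with $2L(16L/u_0)^\alpha\le\delta/6$, and let $u_j=K^ju_0$.

For ladder $j$, write $u=u_j$. Its blocks consist of the players whose skills lie in the following intervals.

| Player | Skill interval |
|---|---|
| $a_j$ | $[u/16,\ u/8)$ |
| $v^i_h$, for $i\in[N]$ and $h\in[k]$ | $[(i+(h-1)\xi)u,\ (i+h\xi)u)$ |
| $r_t$, for $0\le t\le kN$ | $[(t+\frac12)u,\ (t+\frac12+\xi)u)$ |
| $a_{j+1}$ | $[Ku/16,\ Ku/8)$ |

Distinct players have disjoint intervals, also across ladders. Set $r_{S,i}=r_{|S|i}$.

The fillers contribute at most $2L\le u/16$ to any team. Hence $Z[v^i_S]$ and $Z[v^i_S,a_j]$ have total skill in $[|S|iu,\ (|S|i+\frac14)u]$. The team $Z'[r_t]$ has total skill in $[(t+\frac12)u,\ (t+\frac34)u]$. Finally, $w(Z)\le u/16$ and $w(Z[a_{j+1}])\ge2kNu$. This verifies (6).

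Each interval has length at least $\xi u$ and lies in $[1,Ku]$. Exactly $\lfloor nv^{-\alpha}\rfloor$ players have skill at least $v\ge1$. So each block has at least $c_1nu^{-\alpha}-1$ players, where $c_1=\alpha\xi K^{-\alpha-1}$.

Let $j^*$ be the first index with $c_1nu_{j^*}^{-\alpha}<2$. For $j<j^*$, the blocks of ladder $j$ have at least $c_1nu_j^{-\alpha}/2$ players. Its games therefore have distributions at most $CK^{j\alpha(k+2)}$ times the uniform one. By (9), condition (A) holds.

With probability at least $1-\delta/3$, a random game avoids the filler blocks and has all skills below $u_0/(16L)$. This gives (B).

The definition of $j^*$ gives $K^{j^*}\ge cn^{1/\alpha}$, so $\Lambda^{j^*}\ge cn^{b'}$ by (9). Since $|F(a_{j^*})|\le\|s\|\le n^b$, the last term in (7) is at most $\delta$ for large $n$. This proves (8), and hence (1).

For the converse, the additive score with weights $\lambda w_i$ has nonnegative margins and range at most $\lambda Ln^{1/\alpha}$. Its risk converges to $E\,\ell(\lambda|\Delta|)$, which tends to zero as $\lambda\to\infty$. ∎

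### 6.3 Proof of Theorem 3

**Proof (of Theorem 3).** Choose $\kappa$ with $2L(2L+1)\kappa\le\min(\delta/3,\gamma)$.

*The case $d=1$.* Take $N=2^{2k+3}$, so that $\Lambda/2=2^{k+2}$. Put $g'=2+N(k+1)$ and $j^*=\lfloor\kappa n/(2g')\rfloor$. Start at player $\lfloor\kappa n\rfloor$ and move towards player $1$. For each $j=0,\dots,j^*$, lay out $g'$ consecutive blocks of size $\lceil2^{-j}\kappa n/(8g')\rceil$, assigned in order to

$$a_j,\ r_0,\ v^1_1,\dots,v^1_k,\ r_1,\ \dots,\ v^N_1,\dots,v^N_k,\ r_N.$$

They use at most $\kappa n/4+g'(j^*+1)\le\lfloor\kappa n\rfloor$ players, so they fit. With $r_{S,i}=r_i$, the best-player rule gives (6).

The games of ladder $j$ have distributions at most $C2^{j(k+2)}$ times the uniform one, which gives (A). The event in (B) occurs whenever the random game avoids the filler blocks and the best $2\lfloor\kappa n\rfloor$ players. So (B) holds by the choice of $\kappa$.

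Since $j^*$ is linear in $n$, the last term in (7) is at most $\delta$ when $\|s\|\le e^{cn}$ and $c$ is small. This proves (8).

*The league for $d\ge2$.* We extend the chain by a deterministic growth argument, in the style of the classical weight lower bounds [10–13].

Call the players $\lfloor\kappa n\rfloor+1,\dots,2\lfloor\kappa n\rfloor$ the *pool*, and split it into two halves. Put $h=k+2-d\ge2$ and $p=\lfloor\kappa n/(4(k+1))\rfloor$. In each half choose, disjointly, $L$ *spares*, $d-1$ groups of $p$ players, and $p$ sets of $h$ players.

A *core* is a set $X\cup Y$ within one half, where $X$ has one player from each group and $Y$ is one of the $h$-sets. It has $k+1$ members. Number the $\tau=2p^d$ cores so that consecutive cores lie in different halves.

If $X\cup Y$ is core $t$, call each $d$-set $X\cup\{y\}$ with $y\in Y$ *special of level $t$*. The level of a team is the highest level of a special set inside it, or $0$ if there is none. Disjoint teams cannot have the same positive level, because $X$ is nonempty.

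Let the higher level win, and use the best-player rule when both levels are $0$. This league has order $d$: give player $i$ weight $2^{-i}$, and give each special set of level $t$ weight $2^{(L+1)t}$. Only games that meet the pool have changed. Their probability is at most $2L\kappa\le\gamma$, and the ladders above still satisfy (A) and (B).

*Bounding $F(a_{j^*})$.* Since $E\,m_s^-\le Q$, every game has margin at least $-G$, where $G=Qn^{2L}$. Put $\tilde s=s-s(Z)$ and $\Gamma=|F(a_0)|+G$. Every level-$0$ team $H$ inside the pool satisfies $Z\prec H\prec Z[a_0]$. Hence $|\tilde s(H)|\le\Gamma$.

For core $t$, start from the spares of its half and use the members of the core as the $k+1$ substitutes in Lemma 1. A team in this cube has level $t$ if it contains $X$ and a nonempty part of $Y$. Otherwise it has level $0$. Among the level-$t$ teams, $q=2^{h-1}$ enter the identity with one sign and $q-1$ with the other.

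Let $x_t$ be the minimum of $\tilde s$ over these level-$t$ teams. For $t<\tau$, each of them loses to every level-$(t+1)$ team of the next cube, so its value is at most $x_{t+1}+G$. The cube identity also holds for $\tilde s$, and it gives

$$qx_t-(q-1)(x_{t+1}+G)\le2^{k+1}\Gamma.$$

As $q\le2^k$ and $G\le\Gamma$, we get $x_t\le(1-1/q)x_{t+1}+2^{k+2}\Gamma/q$. Therefore

$$x_1\le(1-1/q)^{\tau-1}\|s\|+2^{k+2}\Gamma\le1+2^{k+2}\Gamma$$

when $\|s\|\le\exp(cn^d)$ and $c$ is small.

The team $Z[a_{j^*}]$ loses to the level-$1$ teams of the first cube. It beats each team of spares, which in turn beats $Z$. So $-2G\le F(a_{j^*})\le x_1+G$, and

$$|F(a_{j^*})|\le2^{k+3}\big(|F(a_0)|+G+1\big).$$

Substitute this into (7). The factor $\Lambda^{-j^*}$ is exponentially small, while $G$ is polynomial in $n$. For large $n$, (7) therefore implies $F(a_0)\le2\delta$. This proves (8).

*The converse.* This is the standard determinant argument [10, 14]. The system $m_s(I,J)\ge1$ is feasible and has $O(n^d)$ variables. Each row has at most $2^{L+1}$ nonzero entries, all equal to $\pm1$. Take a basic solution of the equations defining a minimal face. By Cramer's rule and Hadamard's inequality, its coordinates have size at most $(2^{L+1}+1)^{O(n^d)}$. ∎

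### 6.4 Proof of Theorem 4

We first show that a crude model improves on the zero model.

**Lemma 4. (A Baseline).** *Let $\ell$ be admissible. For all sufficiently small $\gamma>0$ and all large $n$, the leagues of Theorems 2 and 3 have an additive score $s^\circ$ with weights in $[0,1]$ and $R_\ell(s^\circ)\le\ell(0)-3\gamma$.*

**Proof (of Lemma 4).** Give weight $t$ to the better half of the players and weight $0$ to the rest. Consider first the Pareto and best-player leagues. As $n\to\infty$, the relative ranks $i/n$ in a game become independent and uniform on $[0,1]$.

In this limit, let $\psi(x)$ be the mean of $f(I,J)$ given that a specified member of $I$ has relative rank $x$. The function $\psi$ is nonincreasing, has integral zero, and tends to $1$ as $x\to0$. So $\int_0^{1/2}\psi>0$.

The mean margin of $s^\circ$ converges to $2Lt\int_0^{1/2}\psi$, and all its margins have size at most $Lt$. Since $\ell'(0)<0$, a small fixed $t$ gives $R_\ell(s^\circ)\le\ell(0)-c$ for large $n$.

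Changing a $\gamma$ fraction of the outcomes raises this risk by at most $\gamma\max_{|z|\le L}\ell(z)$. The claim follows for small $\gamma$. ∎

**Proof (of Theorem 4).** Take $\gamma$ from Lemma 4 and the corresponding $\epsilon$ from (1). Since $s^\circ\in\mathcal F$, every $s\in\mathcal F$ within $\gamma$ of the infimum has $R_\ell(s)\le\ell(0)-2\gamma$. By (1), $R(s)>\epsilon$, and hence $R_\ell(s)\ge\ell(0)\epsilon$. Take $\epsilon_0=\min(\gamma,\epsilon,\ell(0)\epsilon)$. ∎

### 6.5 Proof of Theorem 5

**Proof (of Theorem 5).** Let $\ell$ be the logistic loss. The update (2) changes at most $2^{L+1}$ coordinates, each by at most $\eta$. Let $s^*$ be any score of order $k$, with coefficient vector $\theta^*$. As in [18], expanding $\|\theta_{t+1}-\theta^*\|_2^2$, using convexity and summing over $t$ gives

$$\frac1T\sum_{t\le T}E\,R_\ell(s_t)\le R_\ell(s^*)+\frac{\|\theta^*\|_2^2}{2\eta T}+2^L\eta. \tag{10}$$

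*Upper bounds.* Theorem 1 and the converse parts of Theorems 2 and 3 give scores $s^*$ with $R_\ell(s^*)\le\epsilon/4$, after scaling by a constant in the last case. Their squared coefficient norms are $O(n^k)$, $O(n^{2/\alpha})$ and $\exp(O(n^d))$, respectively. Apply (10) and $R\le R_\ell/\log2$.

*Lower bound.* Since $z/(1+e^z)\le1$ for all $z$, each update increases $\|\theta\|_2^2$ by at most $2\eta+2^{L+1}\eta^2\le2^{L+2}\eta$ when $\eta\le1$. Also $\|s\|^2\le2^{L+2}\|\theta\|_2^2$. So every iterate has range at most $W$ when $\eta\le4^{-L-2}$ and $T\le W^2$.

Take $s^*=s^\circ$ and $\gamma$ from Lemma 4, and the corresponding $\epsilon$ from (1). Then $\|\theta^*\|_2^2\le n$. If $\eta\le2^{-L-1}\gamma$ and $T\ge n/(\gamma\eta)$, the right side of (10) is at most $\ell(0)-2\gamma$.

Let $\pi$ be the average over $t\le T$ of $P(R(s_t)\le\epsilon)$. By (1),

$$\pi\,(\ell(0)-\gamma)\le\ell(0)-2\gamma.$$

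Since $\ell(0)<1$, this gives $1-\pi\ge\gamma$. The mistake rate is therefore at least $\gamma\epsilon$. ∎
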